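# Translating Normal LPOD Rule by Rule, and Normal CR-Prolog₂ in Polynomial Size, into Standard Answer Set Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Yang reduced Logic Programs with Ordered Disjunction (LPOD) and CR-Prolog₂ to answer set programs with weak constraints. Their reductions are exponential after grounding and are not fully modular. For propositional programs without ordinary disjunction or aggregates, we give a fully modular reduction of LPOD to propositional disjunctive programs without weak constraints. Each rule grows by a logarithmic factor under Pareto and inclusion preference, and by a squared logarithmic factor under cardinality and penalty-sum preference. We prove that every modular reduction to this target needs a logarithmic factor on some rules. The logarithmic upper and lower bounds extend to CR-Prolog₂ with static preferences. For dynamic preferences, where the earlier reduction is unsound, we give a polynomial but non-modular reduction.

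## 1 Introduction

Several extensions of answer set programming (ASP) let the user say which solutions are better than others. LPOD (Brewka 2002) does so with ranked alternatives in rule heads, and CR-Prolog₂ (Balduccini and Mellarkod 2003) adds rules to be used only as a last resort. Lee and Yang (2018a, Theorem 1) proved that, under four preference criteria, the preferred answer sets of an LPOD can be read off the optimal answer sets of a single standard program. For $m$ ordered rules, that program grounds to at least $3^m$ copies of the input. It is also not modular, because a new ordered rule changes the arity of the translated atoms.

Polynomial size alone can be obtained from general guess-and-check encodings in disjunctive ASP (Eiter and Polleres 2006; Gebser et al. 2011), but their ground rules depend on the whole input. This may seem unavoidable, since an answer set is preferred only if the whole program has no better one.

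We show that it can be avoided, and we determine the cost. We consider *normal* programs: propositional programs that may have choice rules and constraints, but no ordinary disjunction or aggregates. Let $|r|$ be the size of a rule $r$. Let $\lambda(r)$ be, roughly, the number of bits in its longest atom name or index, which is logarithmic in the program size under consecutive numbering.

- Each rule $r$ of a normal LPOD can be translated in isolation into a propositional disjunctive program. The answer sets of the union of these programs and a fixed part correspond one-to-one to the preferred answer sets. The translation of $r$ has size $O(|r|\lambda(r))$ under Pareto and inclusion preference, and $O(|r|\lambda(r)^2)$ under the other two criteria (Theorem 1).
- Under each criterion, every modular propositional translation without weak constraints needs $\Omega(\lambda(r))$ atoms for some rules of constant size (Theorem 2). This bound is unconditional, and it matches Theorem 1 for Pareto and inclusion preference.
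- The same factor $\lambda(r)$ is sufficient and necessary for normal CR-Prolog₂ with static preferences (Theorem 3). With dynamic preferences, the reduction of Lee and Yang can return a wrong answer, and we replace it with a polynomial, non-modular one (Theorem 4).

The main idea is to let each rule contribute a piece of one Boolean circuit that searches for a better answer set. The pieces fit together for every set of rules, although none of them knows how many atoms or rules there are.

Section 2 treats LPOD, Section 3 treats CR-Prolog₂, and Section 4 discusses earlier work. All proofs are collected in the appendix.

## 2 LPOD to ASP without Weak Constraints

### 2.1 Review: LPOD

**Syntax:** A *normal rule* has the form $a\leftarrow Body$, $\{a\}\leftarrow Body$ or $\bot\leftarrow Body$, where $Body$ is a list of atoms and negated atoms $not\ b$. We write $Body^+$ for its positive part. A *normal LPOD* $\Pi$ of signature $\sigma$ is a finite set of normal rules, called *regular*, and of *ordered rules*

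$$i:\quad C^1\times\dots\times C^k\leftarrow Body\qquad(k\ge2).\tag{1}$$

Different ordered rules have different indices $i$, which need not be consecutive. A *disjunctive program* consists of normal rules and rules with a disjunction of atoms in the head.

**Semantics:** Option $j$ of (1) is the rule $C^j\leftarrow Body, not\ C^1,\dots,not\ C^{j-1}$. Choosing one option for every ordered rule gives a *split program*. The answer sets of the split programs are the *candidate answer sets*.

The *degree* $d_i(S)$ of rule $i$ in a candidate answer set $S$ is 1 if its body is false in $S$, and otherwise the least $j$ with $C^j\in S$. Put $S^j=\{i\mid d_i(S)=j\}$. Following Brewka (2005), $T$ is *better* than $S$ under

1. **cardinality** if, for some $j$, $|T^j|>|S^j|$ and $|T^h|=|S^h|$ for all $h<j$;
2. **inclusion** if, for some $j$, $T^j\supsetneq S^j$ and $T^h=S^h$ for all $h<j$;
3. **Pareto** if $d_i(T)\le d_i(S)$ for all $i$, strictly for some $i$;
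4. **penalty-sum** if $\sum_i d_i(T)<\sum_i d_i(S)$.

A candidate answer set is *preferred* if none is better.

**Example 1.** Let $\Pi_1$ be
$$\bot\leftarrow not\ x,\qquad 1:\ p\times x,\qquad 2:\ q\times x.$$
Its candidate answer sets are $\{x\}$, $\{p,x\}$ and $\{q,x\}$, with degrees $(2,2)$, $(1,2)$ and $(2,1)$. Under every criterion, exactly the last two are preferred.

**Size and modularity:** Every atom $a$ has a distinct nonempty binary name, of length $len(a)$. Auxiliary atoms lie outside $\sigma$. The name of an atom such as $o(i,j)$ has length linear in the binary length of its arguments.

The size $|r|$ of a rule is one plus its number of atom occurrences, and $|\Pi|=\sum_{r\in\Pi}|r|$. We let $\lambda(r)$ be one plus the maximum of $\log_2|r|$ and the binary lengths of the names and indices in $r$. If atoms and rules are numbered consecutively, then $\lambda(r)=O(\log|\Pi|)$. We write $At(P)$ for the set of atoms of a program $P$.

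A translation $\tau$ is *modular* if
$$\tau(\Pi)=\tau_0\cup\bigcup_{r\in\Pi}\tau(r),$$
where $\tau_0$ is a fixed finite propositional program and $\tau(r)$ is a finite propositional program that depends only on $r$, including its index. Then $\tau(\Pi\cup\Pi')=\tau(\Pi)\cup\tau(\Pi')$, which is the condition of Pearce et al. (2002). Different rules may share auxiliary atoms. We call $\tau$ *faithful* if, for every $\Pi$, the projections of the answer sets of $\tau(\Pi)$ onto $At(\Pi)$ are exactly the preferred answer sets of $\Pi$.

### 2.2 A Modular Way to Test Candidate Answer Sets: Open Circuits

Let $G$ be a normal program. We use formulas built with $\top,\bot,\neg,\wedge,\vee$ from three disjoint kinds of symbols: atoms of $G$, *guesses* and *gates*. A *definition* has the form $g:=\varphi$, where $g$ is a gate. An *open circuit* is a finite acyclic set of definitions with at most one definition for each gate.

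A set $S$ of atoms and a truth assignment to the guesses determine the value of every formula, under the convention that **a gate without a definition is false**. This lets one rule refer to gates that other rules may or may not supply. Our circuits define a special gate $reject$. A circuit *rejects* $S$ if some assignment to the guesses makes $reject$ true.

We turn circuits into programs by saturation (Eiter and Gottlob 1995). The program ${\sf asp}(g:=\varphi)$ contains
$$def(g),\qquad true(g)\leftarrow true(\varphi),\qquad false(g)\leftarrow false(\varphi),$$
and the following rules for each subformula $\psi$ of $\varphi$.

| $\psi$ | Rules |
|---|---|
| $\top$ | $true(\psi)$ |
| $\bot$ | $false(\psi)$ |
| atom | $true(\psi)\leftarrow\psi$; $\ false(\psi)\leftarrow not\ \psi$ |
| gate | $false(\psi)\leftarrow not\ def(\psi)$ |
| guess | $true(\psi)\vee false(\psi)$; $\ true(\psi)\leftarrow ok$; $\ false(\psi)\leftarrow ok$ |
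| $\neg\chi$ | $true(\psi)\leftarrow false(\chi)$; $\ false(\psi)\leftarrow true(\chi)$ |
| $\chi\wedge\xi$ | $true(\psi)\leftarrow true(\chi),true(\xi)$; $\ false(\psi)\leftarrow false(\chi)$; $\ false(\psi)\leftarrow false(\xi)$ |
| $\chi\vee\xi$ | as for $\wedge$, with $true$ and $false$ exchanged |

Its size is linear in that of $\varphi$. For an open circuit $\mathcal C$, let ${\sf asp}(\mathcal C)$ be the union of the programs of its definitions.

**Proposition 1.** *Let $\mathcal C$ be an open circuit that defines $reject$, and let $P=G\cup{\sf asp}(\mathcal C)\cup\{ok\leftarrow false(reject)\}$. The projections of the answer sets of $P$ onto $At(G)$ are exactly the answer sets $S$ of $G$. If $\mathcal C$ rejects $S$, then no answer set of $P$ with projection $S$ contains $ok$. Otherwise there is exactly one answer set with projection $S$, and it contains $ok$.*

Next we collect values from an unknown set of rules. Fix a prefix-free binary code $\langle\cdot\rangle$ of linear length for sequences of strings, and hence for rules. Its codewords are called *keys*. Each collection is identified by a *tag* $\alpha$, and different tags use different gates. A contributor supplies the gates on the path from its key to the empty string $\varepsilon$.

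To *offer a formula* $\varphi$ to $\alpha$ under the key $w$ is to contribute the definitions
$$any_\alpha[w]:=\varphi,\qquad any_\alpha[u]:=any_\alpha[u0]\vee any_\alpha[u1]$$
for all proper prefixes $u$ of $w$. We write $Any(\alpha)$ for $any_\alpha[\varepsilon]$.

To *offer a pair* $(\varphi^0,\varphi^1)$ to $\alpha$ under a key $w$ of length $\ell$ is to contribute the following, for $e\in\{0,1\}$, $0\le j\le\ell$ and all proper prefixes $u$ of $w$. We omit the subscript $\alpha$.

$$\begin{aligned}
s^e[w,0]&:=\varphi^e\\
s^e[u,j]&:=s^e[u0,j]\oplus s^e[u1,j]\oplus c^e[u,j]\\
c^e[u,j+1]&:=\mathrm{maj}(s^e[u0,j],\,s^e[u1,j],\,c^e[u,j])\\
ne[j]&:=ne[j+1]\vee(s^0[\varepsilon,j]\oplus s^1[\varepsilon,j])\\
gt[j]&:=gt[j+1]\vee(\neg ne[j+1]\wedge s^0[\varepsilon,j]\wedge\neg s^1[\varepsilon,j])
\end{aligned}$$

Parity and majority abbreviate formulas of constant size. We write $More(\alpha)$ for $gt[0]$ and $Diff(\alpha)$ for $ne[0]$.

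Apart from the offered formulas, the first kind of offer has size $O(\ell)$ and the second has size $O(\ell^2)$, where $\ell$ is the length of the key. We never use the same tag and key for two different offers. Since the keys are prefix-free, no gate then receives two different definitions.

**Proposition 2.** *Suppose that, in an open circuit, the gates of the tag $\alpha$ are defined only by offers.*

*(a) $Any(\alpha)$ is true iff some formula offered to $\alpha$ is true.*

*(b) Let $n^e$ be the number of keys under which a pair with $\varphi^e$ true is offered to $\alpha$. Then $More(\alpha)$ is true iff $n^0>n^1$, and $Diff(\alpha)$ is true iff $n^0\ne n^1$.*

### 2.3 Turning LPOD into Disjunctive Programs

#### 2.3.1 Generate Candidate Answer Sets

For a regular rule $r$, let ${\sf gen}(r)=\{r\}$. For the ordered rule (1), let ${\sf gen}(r)$ be

$$\begin{aligned}
o(i,1)&\leftarrow Body\\
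o(i,j+1)&\leftarrow o(i,j),\ not\ C^j&&(1\le j<k)\\
\{C^j\}&\leftarrow o(i,j)&&(1\le j\le k)\\
\bot&\leftarrow o(i,k),\ not\ C^k.
\end{aligned}$$

Let ${\sf gen}(\Pi)$ be the union of these programs. It is a variant of known generators (Brewka et al. 2004; Cabalar 2011). For $S\subseteq\sigma$, let $S^\circ$ be $S$ together with the atoms $o(i,j)$ such that the body of rule $i$ is true in $S$ and its first $j-1$ head atoms are not in $S$.

**Proposition 3.** *The map $S\mapsto S^\circ$ is a bijection from the candidate answer sets of $\Pi$ to the answer sets of ${\sf gen}(\Pi)$. For a candidate answer set $S$ and $j\ge2$, we have $o(i,j)\in S^\circ$ iff $d_i(S)\ge j$.*

*Example 1 (Continued).* We have $\{x\}^\circ=\{x,o(1,1),o(1,2),o(2,1),o(2,2)\}$ and $\{p,x\}^\circ=\{p,x,o(1,1),o(2,1),o(2,2)\}$.

#### 2.3.2 Find Preferred Answer Sets

**1.** The circuit first guesses a competing answer set of a normal program $G$. Each atom $a$ has a guess $a'$ for its truth value in the competitor. To certify stability, the circuit also guesses an order of derivation. Level numbers with $\log|At(G)|$ bits are not available, because a single rule does not know $|At(G)|$. Instead, $a$ gets $4\,len(a)$ further guesses, which we read as a binary fraction $rank(a)\in[0,1)$. Lemma 1 in the appendix shows that these fractions can realize every linear order on every finite set of atoms.

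Let $[b<a]$ be a formula of size $O(len(a)+len(b))$ that expresses $rank(b)<rank(a)$ by lexicographic comparison. For a normal rule $\rho$, let $Body'$ be the conjunction of $b'$ for its positive body atoms $b$ and $\neg b'$ for its negated ones. Let $Viol(\rho)$ be $Body'\wedge\neg a'$, $\bot$ or $Body'$, according as the head is $a$, $\{a\}$ or $\bot$. The set ${\sf stab}(\rho)$ consists of the following offers under the key $\langle\rho\rangle$.

- If the head is $a$ or $\{a\}$, offer $Body'\wedge\bigwedge_{b\in Body^+}[b<a]$ to the tag $(sup,a)$.
- Offer $Viol(\rho)\vee\bigvee_{b\text{ occurs in }\rho}\big(b'\wedge\neg Any(sup,b)\big)$ to the tag $bad$.

Let ${\sf stab}(G)=\bigcup_{\rho\in G}{\sf stab}(\rho)$, and write $Stable$ for $\neg Any(bad)$.

**Proposition 4.** *A set $T\subseteq At(G)$ is an answer set of $G$ iff some assignment with $T=\{a\in At(G)\mid a'\text{ is true}\}$ makes $Stable$ true in ${\sf stab}(G)$.*

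**2.** The circuit then compares the competitor $T$ with the generated set $S$. For the ordered rule (1), put $D_1=E_1=\top$ and $D_{k+1}=E_{k+1}=\bot$. For $2\le j\le k$, put $D_j=o(i,j)$ and $E_j=o(i,j)'$. These formulas express $d_i(S)\ge j$ and $d_i(T)\ge j$. Let
$$gain_j=E_j\wedge\neg E_{j+1}\wedge D_{j+1},\qquad loss_j=D_j\wedge\neg D_{j+1}\wedge E_{j+1}.$$

For a regular rule $r$, the set ${\sf cmp}(r)$ is empty. For (1), it contains the following for each $j=1,\dots,k$, with all offers made under the key $\langle i,j\rangle$. Each criterion also has a fixed formula $Better$.

(a) **Cardinality-Preferred:** Offer the pair $(E_j\wedge\neg E_{j+1},\ D_j\wedge\neg D_{j+1})$ to $(card,j)$, and define
$$win_j:=More(card,j)\vee(\neg Diff(card,j)\wedge win_{j+1}).$$
$Better$ is $win_1$.

(b) **Inclusion-Preferred:** Offer $gain_j$ to $(gain,j)$ and $loss_j$ to $(loss,j)$, and define
$$win_j:=\neg Any(loss,j)\wedge(Any(gain,j)\vee win_{j+1}).$$
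$Better$ is $win_1$.

(c) **Pareto-Preferred:** Offer $gain_j$ to $gain$ and $loss_j$ to $loss$. $Better$ is $Any(gain)\wedge\neg Any(loss)$.

(d) **Penalty-Sum-Preferred:** Offer the pair $(D_j,E_j)$ to $sum$. $Better$ is $More(sum)$.

**3.** The translation of a rule $r$ is
$${\sf lpod2dlp}(r)={\sf gen}(r)\cup{\sf asp}\big({\sf stab}({\sf gen}(r))\cup{\sf cmp}(r)\big).$$
The fixed part consists of ${\sf asp}(reject:=Stable\wedge Better)$ and
$$ok\leftarrow false(reject),\qquad\bot\leftarrow not\ ok.\tag{2}$$

**Theorem 1.** *Under each of the four criteria, ${\sf lpod2dlp}$ is a modular, polynomial-time translation of normal LPODs into propositional disjunctive programs without weak constraints. For every normal LPOD $\Pi$ of signature $\sigma$:*

*(a) Projection onto $\sigma$ is a bijection from the answer sets of ${\sf lpod2dlp}(\Pi)$ to the preferred answer sets of $\Pi$.*

*(b) If the constraint in (2) is dropped, the projections are exactly the candidate answer sets, and an answer set contains $ok$ iff its projection is preferred.*

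*(c) The size of ${\sf lpod2dlp}(r)$ is $O(|r|\lambda(r))$ under Pareto and inclusion preference, and $O(|r|\lambda(r)^2)$ under cardinality and penalty-sum preference.*

With consecutive numbering, the total size is therefore $O(|\Pi|\log|\Pi|)$ or $O(|\Pi|\log^2|\Pi|)$. If ordered rules come without indices, the code of a rule can serve as its index. This multiplies $\lambda(r)$ by $O(|r|)$, and the translation stays modular and polynomial.

*Example 1 (Continued).* Under Pareto preference, the circuit rejects $\{x\}^\circ$ by guessing $\{p,x\}^\circ$: the formula $gain_1$ of rule 1 is true, and no formula $loss_j$ is. The other two answer sets of the generator are not rejected.

### 2.4 Limits on Turning LPOD into Standard Programs

If either ordered rule is removed from Example 1, then $\{x\}$ becomes preferred. The translations of the two rules must therefore conflict with each other. The same holds for any two rules of this shape, and so many conflicts require many atoms.

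**Theorem 2.** *Let $\tau$ be a modular translation of normal LPODs into propositional disjunctive programs without weak constraints, faithful under one of the four criteria. Fix an atom $x$. There is a constant $c$ such that, for all distinct atoms $p_1,\dots,p_N$ other than $x$, the rules $r_i=(i:\ p_i\times x)$ satisfy*
$$\frac1N\sum_{i=1}^N|At(\tau(r_i))|\ \ge\ \log_2N-c.$$

The names can be chosen so that $\lambda(r_i)=O(\log N)$. Hence the factor $\lambda(r)$ in the per-rule bound of Theorem 1 cannot be replaced by $o(\lambda(r))$. In particular, no such translation can be invariant under renaming of atoms and indices.

Two features of Theorem 1 are forced even without modularity: the target has disjunction, and the regular rules do not. In the next statement, a program with weak constraints *represents* $\Pi$ if the projections of its optimal answer sets are exactly the preferred answer sets of $\Pi$.

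**Proposition 5.** *Consider Pareto or inclusion preference.*

*(a) If every normal LPOD is represented by a propositional normal program with weak constraints of polynomial bit length, then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*(b) If every LPOD with disjunctive regular rules is represented by a propositional disjunctive program with weak constraints of polynomial bit length, then $\Pi_2^p\subseteq\Sigma_2^p/\mathrm{poly}$.*

Either inclusion collapses the polynomial hierarchy (Yap 1983).

## 3 CR-Prolog₂ to ASP without Weak Constraints

### 3.1 Review: CR-Prolog₂

We follow the formulation of Lee and Yang (2018a).

**Syntax:** A *normal* CR-Prolog₂ program has regular and ordered rules as above. It also has *cr-rules*, which are indexed normal or ordered rules written with $\stackrel+\leftarrow$. Its signature $\sigma$ may contain atoms $prefer(i,i')$, where $i$ and $i'$ index cr-rules of the program. Preferences are *static* if every rule with such an atom in its head is a regular fact, and *dynamic* otherwise.

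**Semantics:** The *labels* of $\Pi$ are the indices of its cr-rules and the terms $choice(i,j)$ for the positions $j$ in each ordered head $i$. To form the program $B_\Pi$, first make each cr-rule $i$ an ordinary rule with $appl(i)$ added to its body. Then replace each ordered rule (1) by

$$\begin{gathered}
C^j\leftarrow Body,\ appl(choice(i,j)),\qquad fired(i)\leftarrow appl(choice(i,j))\qquad(j\le k),\\
prefer(choice(i,j),choice(i,j+1))\quad(j<k),\qquad \bot\leftarrow Body,\ not\ fired(i).
\end{gathered}\tag{3}$$

Finally, add the choice rule $\{appl(s)\}$ for each label $s$. The program $H_\Pi$ extends $B_\Pi$ by the following rules for all labels $s,t,u$:

$$\begin{gathered}
isPreferred(s,t)\leftarrow prefer(s,t),\qquad isPreferred(s,u)\leftarrow prefer(s,t),\ isPreferred(t,u),\\
\bot\leftarrow isPreferred(s,s),\qquad\bot\leftarrow appl(s),\ appl(t),\ isPreferred(s,t).
\end{gathered}$$

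The answer sets of $H_\Pi$ are the *generalized answer sets* of $\Pi$. Write $A(S)=\{s\mid appl(s)\in S\}$. We say that $T$ *dominates* $S$ if $isPreferred(s,t)\in S\cap T$ for some $s\in A(T)$ and $t\in A(S)$. The last constraint excludes self-domination.

A *candidate answer set* is a generalized answer set that none dominates. The *preferred answer sets* are the sets $S\cap\sigma$ such that $S$ is a candidate answer set and no candidate answer set $T$ has $A(T)\subsetneq A(S)$.

**Example 2.** Let $\Pi_2$ be
$$1:\ p\stackrel+\leftarrow,\qquad 2:\ q\stackrel+\leftarrow,\qquad\bot\leftarrow not\ p,\ not\ q,\qquad prefer(1,2)\leftarrow q,\qquad\{prefer(1,2)\}.$$
Its generalized answer sets have the projections $\{p\}$, $\{p,prefer(1,2)\}$ and $\{q,prefer(1,2)\}$. The second dominates the third, so no preferred answer set contains $q$.

The translation ${\sf crp2asp}$ of Lee and Yang keeps one answer set for each consistent selection of cr-rules. One of its optimal answer sets keeps $\{p\}$ for rule 1 and $\{q,prefer(1,2)\}$ for rule 2. It detects no dominance and marks both as preferred. Thus parts (b) and (c) of their Theorem 2 fail for dynamic preferences.

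### 3.2 Turning CR-Prolog₂ into Disjunctive Programs

#### 3.2.1 Static Preferences

**1.** The generator $G$ is obtained from $B_\Pi$. In (3), replace $Body$ by a new atom $body(i)$, and add $body(i)\leftarrow Body$. For each fact $prefer(s,t)$ of $B_\Pi$, add
$$below(t)\leftarrow appl(s),\qquad below(t)\leftarrow below(s),\qquad\bot\leftarrow appl(t),\ below(t).$$

**2.** The circuit $\mathcal C$ contains ${\sf stab}(G)$. Under the key $\langle s\rangle$, each label $s$ offers $appl(s)\wedge\neg appl(s)'$ to $fewer$, and $\neg appl(s)\wedge appl(s)'$ to $extra$. We write $Smaller$ for $Any(fewer)\wedge\neg Any(extra)$.

**3.** Each label $t$ has a new guess $z_t$, used to detect preference cycles. Under the key $\langle s,t\rangle$, each fact $prefer(s,t)$ of $B_\Pi$ offers

- $appl(t)\wedge below(t)'$ to $dom$;
- $z_t$ to both $some$ and $(next,s)$;
- $z_t\wedge\neg Any(next,t)$ to $stuck$.

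**4.** The last definition of $\mathcal C$ is
$$reject:=\big(Any(some)\wedge\neg Any(stuck)\big)\vee\big(Stable\wedge(Any(dom)\vee Smaller)\big).$$

Let ${\sf crp2dlp}(\Pi)$ consist of $G$, ${\sf asp}(\mathcal C)$ and (2).

**Theorem 3.** *For normal CR-Prolog₂ programs with static preferences, ${\sf crp2dlp}$ is a modular, faithful, polynomial-time translation, and each rule $r$ contributes size $O(|r|\lambda(r))$. No modular faithful translation of these programs into propositional disjunctive programs without weak constraints has per-rule size $|r|\cdot o(\lambda(r))$.*

#### 3.2.2 Dynamic Preferences

With dynamic preferences, a competitor that applies fewer rules must also be checked for being undominated. This appears to need a third quantifier alternation. We avoid it by observing that dominance is determined by a set of polynomial size:
$$D^*=\{(s,t)\mid\text{some generalized answer set contains }appl(s)\text{ and }isPreferred(s,t)\}.$$

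**1.** The generator $G$ guesses a subset of $D^*$, with a witness for each member. It contains $H_\Pi$. For each pair $\pi=(s,t)$ of labels, it contains a copy of $H_\Pi$ in which every atom $a$ is renamed $a^\pi$ and a new atom $d_\pi$ is added to every body. It also contains
$$\begin{gathered}
\{d_\pi\},\qquad\bot\leftarrow d_\pi,\ not\ appl(s)^\pi,\qquad\bot\leftarrow d_\pi,\ not\ isPreferred(s,t)^\pi,\\
\bot\leftarrow d_\pi,\ appl(t),\ isPreferred(s,t).
\end{gathered}$$

**2.** The circuit $\mathcal C$ searches for a missing member of $D^*$ or for a better candidate. It consists of ${\sf stab}(H_\Pi)$, the offers to $fewer$ and $extra$, and
$$reject:=Stable\wedge\big(Missed\vee(Smaller\wedge\neg Hit)\big),$$
where
$$\begin{aligned}
Missed&=\textstyle\bigvee_{(s,t)}\big(\neg d_{(s,t)}\wedge appl(s)'\wedge isPreferred(s,t)'\big),\\
Hit&=\textstyle\bigvee_{(s,t)}\big(d_{(s,t)}\wedge appl(t)'\wedge isPreferred(s,t)'\big).
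\end{aligned}$$

Let ${\sf crp2dlp}^*(\Pi)$ consist of $G$, ${\sf asp}(\mathcal C)$ and (2). This translation is not modular.

**Theorem 4.** *For every normal CR-Prolog₂ program $\Pi$ of signature $\sigma$, the program ${\sf crp2dlp}^*(\Pi)$ is computable in polynomial time, and the projections of its answer sets onto $\sigma$ are exactly the preferred answer sets of $\Pi$.*

*Example 2 (Continued).* Here $D^*=\{(1,2)\}$. If $d_{(1,2)}$ is false, the circuit rejects through $Missed$. If it is true, the last constraint of the generator excludes $q$.

## 4 Related Work and Conclusion

The closest work is that of Lee and Yang (2018a). Their translation accepts a richer regular part, introduces no disjunction, and displays many candidates in one answer set. For normal programs, Theorem 1 replaces its exponential size by near-linear size, and adds modularity and a one-to-one correspondence. Proposition 5 explains why disjunction is then needed. Aggregates must be rewritten into normal rules before our bounds apply.

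Brewka et al. (2004) located reasoning with LPOD within the second level of the polynomial hierarchy, and computed preferred answer sets by repeated solver calls. Lee and Yang (2018b) encoded LPOD in asprin, a general framework for preferences (Brewka et al. 2023). Balai et al. (2012) represented cr-rules by weak constraints that minimize the number of applied rules.

Checking a competitor inside a saturation encoding is due to Eiter and Polleres (2006) and Gebser et al. (2011). Their encodings add facts to a fixed non-ground interpreter, so they are modular only before grounding. The former grounds a transitivity rule over triples of atoms, and the latter is quadratic in the size of a positive recursive component. Binary level numbers, with a width that depends on the program, were used by Janhunen (2004). Our ranks and open circuits remove the dependence on the rest of the program.

For circumscription with varying atoms, Janhunen and Oikarinen (2004) proved an expressiveness separation and gave a linear, non-modular translation into disjunctive programs. Theorem 2 is a quantitative obstruction that allows arbitrary sharing of auxiliary atoms. Its counting step is the classical argument behind Kraft's inequality and the lemma of Hansel (1964). Proposition 5 uses the compilability method of Cadoli et al. (2000).

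The exclusion of weak constraints in Theorem 2 matters. Under penalty-sum preference, for example, it suffices to extend ${\sf gen}(\Pi)$ by a unit penalty on each $o(i,j)$ with $j\ge2$. We leave three questions open:

- Can weak constraints remove the logarithmic factor under Pareto or inclusion preference?
- Without weak constraints, is $\lambda(r)$ enough for the two counting criteria?
- Do dynamic preferences admit a modular polynomial translation?

## Appendix A Proof of Proposition 1

The reduct $P^S$ deletes the rules with a negated body atom in $S$ and removes negation from the others. A surviving choice rule becomes $a\leftarrow Body^+$ if $a\in S$, and is deleted otherwise. The set $S$ is an answer set of $P$ iff it is a minimal model of $P^S$.

**Splitting Theorem** (Lifschitz and Turner 1994; Ferraris et al. 2009). *Suppose that $At(P_1)\subseteq U$ and that no atom of $U$ occurs in a head of $P_2$. The answer sets of $P_1\cup P_2$ are the sets $X\cup M$, where $X$ is an answer set of $P_1$ and $M$ is an answer set of the program obtained from $P_2$ by evaluating the atoms of $U$ according to $X$.*

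**Proof of Proposition 1.** Split $P$ at the set consisting of $At(G)$ and all $def$ atoms. An answer set of the bottom is an answer set $S$ of $G$ together with $def(g)$ for the defined gates $g$. The evaluated top $Q$ is positive and has no constraints. Its answer sets are therefore its minimal models, and it has at least one. This proves the first claim.

Let $Q_0$ consist of the nondisjunctive rules of $Q$. For an assignment $Y$ to the guesses, let $F_Y$ contain $true(y)$ or $false(y)$ for each guess $y$, according to $Y$. Let $M_Y$ be the least model of $Q_0\cup F_Y$. Each $M_Y$ is a model of $Q$, and each model of $Q$ contains some $M_Y$. So the minimal models of $Q$ are the minimal sets among the $M_Y$.

Let $M^*$ be the least model of $Q_0\cup\{ok\}$. It contains every $F_Y$, and hence every $M_Y$.

Now compute the least model of $Q_0\cup F_Y$ without the rules whose body is $ok$. By induction along the acyclic circuit, it contains $true(\psi)$ exactly when $\psi$ is true under $S$ and $Y$, and $false(\psi)$ exactly when $\psi$ is false. For an undefined gate, this is ensured by the rule with body $not\ def(\psi)$.

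If $reject$ is true under $Y$, this model lacks $ok$, so it equals $M_Y$ and is a proper subset of $M^*$. If $reject$ is false, then $ok\in M_Y$, so $M_Y=M^*$. Thus $M^*$ is the only minimal model when $\mathcal C$ does not reject $S$. When $\mathcal C$ rejects $S$, the set $M^*$ is not minimal, and no minimal model contains $ok$. ∎

## Appendix B Proof of Proposition 2

Call a string *live* if it is a prefix of a key used for $\alpha$. The gates at other strings are undefined, and hence false. A live string is either a used key or a proper prefix of one, but not both.

(a) By induction from the keys to the root, $any_\alpha[u]$ is the disjunction of the formulas whose keys extend $u$. Take $u=\varepsilon$.

(b) Let $n^e(u)$ count the used keys that extend $u$ and whose formula $\varphi^e$ is true. We claim that $\sum_j2^js^e[u,j]=n^e(u)$. This is immediate if $u$ is a used key or is not live.

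Otherwise, let $L$ be the greatest length of a used key extending $u$. The gates $s^e[u,j]$ and $c^e[u,j+1]$ are defined exactly for $0\le j\le L$, and $c^e[u,0]$ is false. They form a binary adder, which by induction computes $n^e(u0)+n^e(u1)=n^e(u)$ modulo $2^{L+1}$. A prefix-free set of strings of length at most $L$ has at most $2^L$ members, so there is no overflow. This proves the claim.

By downward induction on $j$, the gate $ne[j]$ says that $\lfloor n^0/2^j\rfloor\ne\lfloor n^1/2^j\rfloor$, and $gt[j]$ says that the first of these numbers is larger. The induction starts above the greatest key length, where both numbers are zero and both gates are undefined. Take $j=0$. ∎

## Appendix C Proof of Proposition 3

Every answer set of ${\sf gen}(\Pi)$ is a supported model, so it equals $S^\circ$ for its projection $S$ onto $\sigma$. Call $S$ *admissible* if it satisfies the regular rules and contains a head atom of every ordered rule whose body it satisfies. Candidate answer sets are admissible. Moreover, $S^\circ$ is a model of ${\sf gen}(\Pi)$ iff $S$ is admissible.

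Fix an admissible $S$, and define $d_i(S)$ as for candidates. Let $R$ consist of the reducts relative to $S$ of the regular rules other than constraints, together with $C^{d_i(S)}\leftarrow Body^+$ for each ordered rule $i$ whose body is true in $S$. Then $S$ is a model of $R$. We show that each side of the correspondence holds iff $S$ is the least model of $R$. We use the fact that deleting from a Horn program the rules whose bodies are false in a given model does not change its least model.

Apply this deletion to the reduct of ${\sf gen}(\Pi)$ relative to $S^\circ$. An ordered rule with a false body leaves nothing. One with a true body and degree $d$ leaves
$$o(i,1)\leftarrow Body^+,\qquad o(i,j+1)\leftarrow o(i,j)\quad(j<d),\qquad C^d\leftarrow o(i,d).$$
Hence $S^\circ$ is an answer set of ${\sf gen}(\Pi)$ iff $S$ is the least model of $R$.

If $S$ is the least model of $R$, choose option $d_i(S)$ for each ordered rule $i$. The set $S$ satisfies this split program, whose reduct agrees with $R$ up to rules with false bodies. So $S$ is a candidate answer set.

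Conversely, let $S$ be an answer set of a split program. A chosen option of rule $i$ whose body is true in $S$ must be option $d_i(S)$. After the deletion, the reduct is therefore a subset of $R$ with least model $S$. Since $S$ satisfies $R$, it is also the least model of $R$.

The statement about degrees follows from the definition of $S^\circ$. ∎

## Appendix D Proof of Proposition 4

**Lemma 1.** *For every linear order $\prec$ on a finite set $X$ of atoms, there are binary fractions $rank(a)$ with $4\,len(a)$ bits such that $a\prec b$ implies $rank(a)<rank(b)$.*

**Proof.** Let $\kappa(a)$ be the least $k$ with $len(a)<2^k$, and put
$$n_k(a)=|\{c\in X\mid c\preceq a,\ \kappa(c)\le k\}|.$$
There are fewer than $2^{2^k}$ names of length less than $2^k$, so $n_k(a)$ fits in $2^k$ bits.

Divide the bits after the binary point into consecutive blocks $0,1,2,\dots$, where block $k$ has $2^k$ bits. Let block $k$ of $rank(a)$ hold $n_k(a)$ if $k\le\kappa(a)$, and zero otherwise. Since $2^{\kappa(a)-1}\le len(a)$, this uses $2^{\kappa(a)+1}-1<4\,len(a)$ bits.

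Let $a\prec b$. For $k\le\kappa(b)$, block $k$ of $rank(a)$ is at most $n_k(a)$, while block $k$ of $rank(b)$ is $n_k(b)\ge n_k(a)$. For $k=\kappa(b)$ the last inequality is strict, because $b$ is counted in $n_k(b)$ but not in $n_k(a)$. So the first block in which the ranks differ is larger in $rank(b)$. ∎

**Proof of Proposition 4.** This is the level characterization of answer sets (Ben-Eliyahu and Dechter 1994), applied to our ranks. By Proposition 2, $Stable$ is true iff the following two conditions hold.

1. $T$ satisfies $G$.
2. Each $a\in T$ is the head atom of a rule whose body is true in $T$ and whose positive body atoms have smaller rank than $a$.

Suppose they hold. Then $T$ is a model of $G^T$, and induction on rank shows that every atom of $T$ is derivable in $G^T$. So $T$ is an answer set.

Conversely, let $T$ be an answer set. Order its atoms linearly according to a derivation in $G^T$, and apply Lemma 1. The resulting ranks satisfy condition 2, whatever ranks the other atoms have. ∎

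## Appendix E Proof of Theorem 1

Modularity and polynomial-time computability follow from the construction.

The contributed definitions form an open circuit. Indeed, a tag and a key determine the offer, and all rules that define $win_j$ define it identically. The gates of each tag are acyclic among themselves. The other dependencies go from $bad$ to the $sup$ tags, from $win_j$ to $win_{j+1}$ and the comparison tags, and from $reject$ to the rest.

Let $S$ be a candidate answer set, and evaluate the circuit on $S^\circ$. By Propositions 3 and 4, $Stable$ can be made true exactly when the primed guesses describe $T^\circ$ for a candidate answer set $T$. In that case, for rule $i$, the formulas $D_j$ and $E_j$ mean $d_i(S)\ge j$ and $d_i(T)\ge j$. Hence $gain_j$ means $d_i(T)=j<d_i(S)$, and $loss_j$ means $d_i(S)=j<d_i(T)$.

We use Proposition 2 to show that $Better$ is true iff $T$ is better than $S$. In the first two cases, $win_j$ is defined exactly for $j$ up to the greatest head length and is false beyond it.

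1. **Cardinality-preferred.** The tag $(card,j)$ compares $|T^j|$ with $|S^j|$. So $win_1$ holds iff these numbers differ for some $j$, and $|T^j|>|S^j|$ for the least such $j$.

2. **Inclusion-preferred.** A rule has a gain or a loss at $h$ iff its two degrees differ and the smaller one is $h$. Thus $S^h=T^h$ for all $h<j$ iff there is no gain or loss below $j$. In that case $T^j\setminus S^j$ consists of the rules with a gain at $j$, and $S^j\setminus T^j$ of those with a loss at $j$. Therefore $T$ is better iff some gain or loss occurs, and at the least such position there is no loss. This is the value of $win_1$.

3. **Pareto-preferred.** $Better$ says that some degree decreases from $S$ to $T$ and none increases.

4. **Penalty-sum-preferred.** For rule $i$, exactly $d_i(S)$ of the formulas $D_1,\dots,D_k$ and exactly $d_i(T)$ of $E_1,\dots,E_k$ are true. So $More(sum)$ says that $\sum_id_i(S)>\sum_id_i(T)$.

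The circuit therefore rejects $S^\circ$ iff $S$ is not preferred. Parts (a) and (b) follow from Propositions 1 and 3.

For (c), write $\lambda=\lambda(r)$. The program ${\sf gen}(r)$ has size $O(|r|)$, and its names have length $O(\lambda)$. For $\rho\in{\sf gen}(r)$, the key and the formulas of ${\sf stab}(\rho)$ have size $O(|\rho|\lambda)$. These sizes sum to $O(|r|\lambda)$.

The set ${\sf cmp}(r)$ makes $O(|r|)$ offers, with formulas of constant size and keys of length $O(\lambda)$. Each costs $O(\lambda)$ under Pareto and inclusion preference, and $O(\lambda^2)$ otherwise. The definitions of $win_j$ add $O(|r|)$, and ${\sf asp}$ increases size by a constant factor. ∎

## Appendix F Proof of Theorem 2

**Lemma 2.** *For $i=1,\dots,N$, let $M_i$ be an answer set of a disjunctive program $P_i$, and let $V_i\supseteq At(P_i)$ be finite.*

*(a) If $M_i$ and $M_j$ agree on $V_i\cap V_j$, then $M_i\cup M_j$ is an answer set of $P_i\cup P_j$.*

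*(b) If no two of them agree in this way, then $\frac1N\sum_i|V_i|\ge\log_2N$.*

**Proof.** (a) Put $M=M_i\cup M_j$. Then $M\cap V_h=M_h$ for $h\in\{i,j\}$. So the reduct of $P_i\cup P_j$ relative to $M$ is $P_i^{M_i}\cup P_j^{M_j}$, and $M$ satisfies it. If $M'\subseteq M$ also satisfies it, then $M'\cap V_h$ is a model of $P_h^{M_h}$ contained in $M_h$, and hence equals $M_h$. Thus $M'=M$.

(b) Choose $X\subseteq\bigcup_iV_i$ uniformly at random. The events $X\cap V_i=M_i$ are pairwise disjoint, so $\sum_i2^{-|V_i|}\le1$. Convexity of $t\mapsto2^{-t}$ gives the claim. ∎

**Proof of Theorem 2.** Let $r_0$ be $\bot\leftarrow not\ x$, and put $P_i=\tau(\{r_0,r_i\})$ and $V_i=At(P_i)\cup\{p_i\}$. The only candidate answer set of $\{r_0,r_i\}$ is $\{x\}$. By faithfulness, $P_i$ has an answer set $M_i$ with $x\in M_i$ and $p_i\notin M_i$.

Suppose that $M_i$ and $M_j$ agree on $V_i\cap V_j$ for some $i\ne j$. By Lemma 2(a) and modularity, $M=M_i\cup M_j$ is an answer set of $\tau(\{r_0,r_i,r_j\})$. Since $M\cap V_i=M_i$ and $M\cap V_j=M_j$, its projection onto $\{x,p_i,p_j\}$ is $\{x\}$. By Example 1, this set is not preferred under any of the criteria, which is a contradiction.

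So Lemma 2(b) applies. Finally, $|V_i|\le|At(\tau(r_i))|+c$ with $c=|At(\tau_0\cup\tau(r_0))|+1$. ∎

## Appendix G Proof of Proposition 5

Let $K$ be the set of conjunctions of at most three literals, over $x_1,\dots,x_n$ in case (a) and over $x_1,\dots,x_n,y_1,\dots,y_n$ in case (b). Take the ordered rule $z\times\bar z$ and, for each $c\in K$, the rules
$$u_c\times v_c,\qquad v_c\times u_c,\qquad\bot\leftarrow u_c,v_c.$$
All further rules will have $z$ in their bodies. Hence, for every $F\subseteq K$, the set
$$S_F=\{u_c\mid c\in F\}\cup\{v_c\mid c\in K\setminus F\}\cup\{\bar z\}$$
is a candidate answer set.

All ordered heads have two atoms, so under both criteria $T$ is better than $S$ iff $T^1\supsetneq S^1$. In every candidate answer set, the two ordered rules for $c$ have degrees $(1,2)$ or $(2,1)$. Thus $S_F$ is preferred iff no candidate answer set contains $z$ and exactly the atoms $u_c$ with $c\in F$.

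Let $\hat c$ be $c$ written as a rule body, with $not\ x_j$ for $\neg x_j$ and $\bar y_j$ for $\neg y_j$.

For (a), add $\{x_j\}\leftarrow z$ and $\bot\leftarrow z,u_c,\hat c$ for all $j$ and $c$. Then $S_F$ is preferred iff $\bigvee F$ is a tautology, which is a coNP-complete condition.

For (b), add instead, for all $j$ and $c$,
$$\begin{gathered}
\{x_j\}\leftarrow z,\qquad y_j\vee\bar y_j\leftarrow z,\qquad y_j\leftarrow z,w,\qquad\bar y_j\leftarrow z,w,\\
w\leftarrow z,u_c,\hat c,\qquad\bot\leftarrow z,\ not\ w.
\end{gathered}$$
Fix $F$ and the values of the $x_j$, and let $z$ be true. A model containing $w$ contains all $y_j$ and $\bar y_j$, and it is minimal iff no assignment to the $y_j$ falsifies $\bigvee F$. So $S_F$ is preferred iff $\exists x\,\forall y\,\bigvee F$ is false, which is a $\Pi_2^p$-complete condition.

In both cases the LPOD depends only on $n$ and has polynomial size. Take as advice its representing program and the optimal cost of that program. Then $S_F$ is preferred iff the program has an answer set with this cost and with projection $S_F$. This test is in NP in case (a) and in $\Sigma_2^p$ in case (b). ∎

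## Appendix H Proof of Theorem 3

Write $s\prec t$ for the transitive closure of the $prefer$ facts of $B_\Pi$. Since preferences are static, these facts are exactly the $prefer$ atoms of every answer set of $B_\Pi$.

Let $Z$ be the set of labels $t$ that occur as the second argument of a $prefer$ fact and have $z_t$ true. The first disjunct of $reject$ says that $Z$ is nonempty and that each of its members has a successor in $Z$. It can be made true iff $\prec$ has a cycle. In that case the circuit rejects every set, and $\Pi$ has no generalized answer set, as required.

Now let $\prec$ be acyclic. By splitting, the generalized answer sets correspond to the answer sets of $B_\Pi$ that apply no two labels $s\prec t$. Introducing $body(i)$ preserves answer sets, as is seen by unfolding its only rule in the reduct. The added rules of $G$ derive $below(t)$ iff some $s\prec t$ is applied, and their constraints impose the same restriction on applied labels. So the answer sets of $G$ correspond to the generalized answer sets, with the same $\sigma$-atoms and $appl$ atoms.

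Under this correspondence, $T$ dominates $S$ iff $below(t)\in T$ for some $t\in A(S)$. By Propositions 2 and 4, the circuit rejects $S$ iff $S$ is dominated or some generalized answer set $T$ has $A(T)\subsetneq A(S)$. If $S$ is undominated, every such $T$ is undominated too, since anything that dominates $T$ dominates $S$. Thus $S$ is not rejected iff it is a candidate answer set with $A(S)$ minimal among the candidates. Proposition 1 gives faithfulness.

Every rule of $G$, every label and every $prefer$ fact arises from a single rule $r$ of $\Pi$. That rule contributes generator rules of total size $O(|r|)$ and makes $O(|r|)$ offers outside ${\sf stab}(G)$. These offers have formulas of constant size and keys of length $O(\lambda(r))$. Modularity, polynomial time and the size bound follow as in Appendix E.

For the lower bound, let $\tau$ be modular and faithful, and put
$$\Gamma_i=\{\bot\leftarrow not\ x,\quad x\leftarrow p_i,\quad i:\ p_i\stackrel+\leftarrow\}\qquad(1\le i\le N),$$
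with names of length $O(\log N)$. The program $\tau(\Gamma_i)$ has an answer set $M_i$ containing $p_i$. For $i\ne j$, no preferred answer set of $\Gamma_i\cup\Gamma_j$ contains both $p_i$ and $p_j$. Apply Lemma 2 with $V_i=At(\tau(\Gamma_i))$. By part (a), no two of the $M_i$ agree, so by part (b) some $|V_i|$ is at least $\log_2N$. Hence the translation of one of the last two rules of $\Gamma_i$ has at least $\frac12\log_2N-O(1)$ atoms. ∎

## Appendix I Proof of Theorem 4

Say that a pair $(s,t)$ *hits* a generalized answer set if that set contains $appl(t)$ and $isPreferred(s,t)$. By the definition of dominance, a generalized answer set is a candidate iff no pair in $D^*$ hits it.

By splitting, an answer set of $G$ consists of

- a generalized answer set $S$,
- the atoms $d_\pi$ for $\pi$ in a set $D$ of pairs, none of which hits $S$, and
- for each $(s,t)\in D$, a renamed generalized answer set containing $appl(s)$ and $isPreferred(s,t)$.

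The copies for pairs outside $D$ contribute no atoms. So $(S,D)$ arises from an answer set of $G$ iff $S$ is a generalized answer set, $D\subseteq D^*$, and no pair in $D$ hits $S$.

By Proposition 4, $Stable$ can be made true exactly when the primed guesses describe a generalized answer set $T$. Hence $Stable\wedge Missed$ can be made true iff $D\ne D^*$.

Suppose that $D=D^*$. Then $S$ is a candidate answer set, $\neg Hit$ says that $T$ is a candidate answer set, and $Smaller$ says that $A(T)\subsetneq A(S)$. The answer sets of $G$ that are not rejected are therefore those with $D=D^*$ in which $A(S)$ is minimal among the candidates. Every such candidate $S$ occurs, since each pair in $D^*$ has a witness. Proposition 1 now gives the claim about projections.

Finally, $H_\Pi$ has polynomial size, and there are $O(|\Pi|^2)$ pairs of labels. So $G$ and $\mathcal C$ can be constructed in polynomial time. ∎
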